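# Bias Series Of Z-Estimators In Fixed Dimension: Termination, Factorial Divergence And The Probability Of No Root

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bias of a Z-estimator has a formal expansion $\sum_k b_kn^{-k}$. We determine when it converges for algebraic estimating equations on a finite sample space. Either the estimator is a combination of product-limit (Kaplan–Meier type) estimators with polynomial coefficients, and the series terminates, or the series diverges factorially at almost every distribution. On a finite sample space, assuming smoothness only, $b_1$ and $b_2$ vanish on a connected open set of distributions exactly for the linear combinations of product-limit estimators, and then every $b_k$ vanishes. On a general sample space we treat analytic equations with an exponential envelope that are close to a nondegenerate fold. There $b_k$ is asymptotic to a nonzero multiple of $(k-2)!\,I^{-k}$, where $e^{-nI+o(n)}$ is the probability that the equation has no root nearby, and the first $nI$ terms give the bias to that accuracy. The observations are i.i.d. and the dimension is fixed.

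**AMS 2000 subject classifications:** Primary 62F12; secondary 62E20, 41A60.

**Keywords and phrases:** Bias expansion; Divergent series; General estimating equations; Large deviations; Product-limit estimator.

## 1. Introduction

Let $z_1,\dots,z_n$ be independent observations from a law $P$, and let $\psi(z;\beta)$ be an estimating function with values in $\mathbb R^p$. Suppose that $\Psi(\beta)=\mathbb E\psi(z_1;\beta)$ vanishes at $\beta_0\in\mathbb R^p$. The Z-estimator $\hat\beta_n$ is a root of
$$\Psi_n(\beta)=\sum_{i=1}^n\psi(z_i;\beta)=0.\tag{1.1}$$
As Peng [20] points out, its bias is undefined until it has been given a value on the *s-space*, the set of samples for which (1.1) has no usable root. He assigns a constant there and proves the first order bias formula with bounds on the remainder. Term-by-term expansion ignores the s-space and produces the *bias series*
$$b_1n^{-1}+b_2n^{-2}+b_3n^{-3}+\cdots.\tag{1.2}$$
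If (1.2) converged, its sum would be a canonical definition of the bias. We ask when it converges, and how it is related to the s-space when it does not.

Three examples show the possibilities. For the sample variance the series stops after one term. For the Kaplan–Meier estimator with discrete times it vanishes, although a risk set may be empty. For Peng's example $\hat\beta_n=1/\bar z_n$ with $z_i\sim\mathcal N(1/\beta_0,1)$,
$$b_k=(2k-1)!!\,\beta_0^{2k+1}=\beta_0\pi^{-1/2}\,\Gamma(k+\tfrac12)\,I^{-k},\qquad I=1/(2\beta_0^2).$$
Here $e^{-nI+o(n)}$ is the probability that $\bar z_n$ has the wrong sign.

We prove that, for algebraic equations on a finite sample space, the first two examples account for all convergence. Any such estimator that is not built from polynomials and product limits has a factorially divergent series at almost every law. We also prove that the third example is typical of analytic equations close to a fold and of linear equations close to a singular one. In both cases the growth of the coefficients is determined by the large deviation rate of the s-space.

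The first coefficient is the subject of Cox and Snell (1968)[5], Firth (1993)[7] and Kosmidis and Lunardon (2024)[14]. Expansions to a fixed order follow from Bhattacharya and Ghosh (1978)[2]. Jiao and Han (2020)[11] study iterated corrections in the binomial model. Lin *et al.* (2024)[17] and Chang and Kuchibhotla (2026)[4] treat bias correction in growing dimension, which is not considered here. Halmos (1946)[9] showed that exactly unbiased estimability forces a functional to be a polynomial. The exponentially small bias of product limits is already in Kaplan and Meier (1958)[12].

The closest earlier work on the whole series is that of Bowman and Shenton (1989)[3], who computed many terms for particular statistics, observed divergence and applied summation methods. For a function of one normal mean, (1.2) solves the heat equation. The third example is then the counterexample of Kowalevsky (1875)[15]; see also Lutz *et al.* (1999)[19]. Zhang (2026)[24] has a rigidity theorem of a similar flavour for the minimum mean squared error. We know of no earlier classification for bias series.

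Two ideas are borrowed. The relation between large-order growth and the probability of a rare event is modelled on Bender and Wu (1973)[1]. The use of potential theory to pass from some divergence to generic divergence follows Pérez-Marco (2003)[21].

Section 2 states the results. Sections 3 and 4 apply them to logistic regression and to some algebraic models. The assumptions are listed in Section 5, and the proofs are in Section 6.

## 2. The Bias Series

This section contains the main results; conditions (A1)–(A6) are given in Section 5.

Under (A1)–(A2), the implicit function theorem gives a holomorphic map $T$ that sends each function near $\Psi$ to its root near $\beta_0$. The $b_k$ are obtained by expanding $T(n^{-1}\Psi_n)$ about $\Psi$, taking expectations and collecting powers of $1/n$; see (6.1). Put
$$\gamma(P)=\limsup_{k\to\infty}\big(\|b_k\|/k!\big)^{1/k}.$$
We say that the series *diverges factorially* if $\gamma(P)>0$. It then diverges for every $n$.

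**Proposition 2.1.** *Assume (A1)–(A2). Then $\gamma(P)<\infty$. Let $\mathbb B$ be a sufficiently small ball about $\beta_0$. Let $\hat\beta_n$ be bounded by a constant, and be a root of (1.1) in $\mathbb B$ outside an event $\mathcal S_n$. Then there are $c,c',C>0$ with*
$$\Big\|\mathrm{Bias}(\hat\beta_n)-\sum_{1\le k\le cn}b_kn^{-k}\Big\|\le C\{e^{-c'n}+\mathbb P(\mathcal S_n)\}.$$

**Proposition 2.2.** *Let $P_1,\dots,P_N$ satisfy (A1) for the same $\psi$ and $U$. Let $W$ be a connected, relatively open subset of the closed probability simplex. Suppose that for $w\in W$ the mixture $P_w=\sum_jw_jP_j$ has a root that satisfies (A2) and is continuous in $w$. Then either $\gamma(P_w)=0$ for every $w\in W$, or $\gamma(P_w)>0$ for almost every $w\in W$.*

**Finite sample spaces.** Let the sample space be $\{1,\dots,N\}$ with cell probabilities $w$. A component of the Z-estimator is then a function $F(\hat w)$ of the cell frequencies. For a permutation $\sigma$, define the *product-limit function*
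$$\Pi_\sigma(w)=\prod_{i=1}^N\frac{w_{\sigma(i)}}{w_{\sigma(i)}+w_{\sigma(i+1)}+\cdots+w_{\sigma(N)}}.\tag{2.1}$$
It is a product of conditional probabilities given nested events.

**Theorem 2.1.** *Assume (A3)–(A4). Exactly one of the following holds.*

*(i) (Termination) There are polynomials $Q_\sigma$ such that*
$$F(w)=\sum_\sigma Q_\sigma(w)\Pi_\sigma(w),\tag{2.2}$$
*and $b_k\equiv0$ for all large $k$.*

*(ii) (Divergence) The bias series of $F$ diverges factorially at almost every $w\in W$.*

The next result needs no algebraic assumption.

**Theorem 2.2.** *Under (A3), the following are equivalent.*

*(a) $b_1$ and $b_2$ vanish on $W$.*

*(b) Every $b_k$, $k\ge1$, vanishes on $W$.*

*(c) $F$ is a linear combination of the $N!$ functions $\Pi_\sigma$.*

*The functions $\Pi_\sigma$ are linearly independent.*

**Remark 2.1.** Consider a bounded analytic plug-in estimator on a finite sample space. If its bias is $o(n^{-2})$ on an open set of laws, then the bias there is exponentially small. In particular, no such estimator has bias of exact order $n^{-3}$ throughout an open set. The condition on $b_2$ is needed: for $N\ge3$, the equation $b_1=0$ is elliptic and has an infinite dimensional space of local solutions.

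**Remark 2.2.** Every function (2.2) is a component of a Z-functional with a rational estimating function, namely $\psi(j;\theta,\beta)=(e_j-\theta,\,F(\theta)-\beta)$. The $\Pi_\sigma$ are the ranking probabilities of Plackett (1975)[23]. They also describe the order of loss of alleles in Littler (1975)[18].

**The s-space.** We return to a general sample space.

Near a fold, described in (A5), the equation locally has two roots or none, apart from a boundary case. Let $\mathcal S_n$ be the event that (1.1) has no root in $\mathbb B$ at which $\det\dot\Psi_n$ has the sign of $\det H$, where $H=\dot\Psi(\beta_0)$. Let $\hat\beta_n$ be such a root off $\mathcal S_n$ and a fixed constant on $\mathcal S_n$.

For a linear equation, described in (A6), let $\mathcal S_n=\{\det\dot\Psi_n/\det H\le0\}$.

**Theorem 2.3.** *Assume (A1)–(A2) and either (A5) or (A6), with $\delta$ sufficiently small. Put $a=1/2$ under (A5) and $a=-1$ under (A6). Then there is $I\in(0,\infty)$ with the following properties.*

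*(i) $\mathbb P(\mathcal S_n)=e^{-nI+o(n)}$. Under (A5), the same holds for the event that (1.1) has no root at all in $\mathbb B$.*

*(ii) There is a vector $c_*\ne0$ such that*
$$b_k=\Gamma(k-a-\tfrac12)\,I^{-k}\{c_*+O(1/k)\}.\tag{2.3}$$

*(iii) Under (A5),*
$$\mathrm{Bias}(\hat\beta_n)=\sum_{1\le k\le nI}b_kn^{-k}+O(n^3e^{-nI}).\tag{2.4}$$

**Remark 2.3.** By (2.3), the terms of (1.2) decrease until $k\approx nI\approx\log(1/\mathbb P(\mathcal S_n))$ and grow afterwards. The smallest term is $e^{-nI+o(n)}$. Changing the constant assigned on the s-space changes the bias by an amount of the same exponential order. Hence the exponent in (2.4) cannot be improved by any formula that ignores this constant.

**Remark 2.4.** The exact rate in Theorem 2.3 is proved only near a singular equation. Divergence itself spreads further: by Proposition 2.2, one such law in a connected family of mixtures gives divergence at almost all of them.

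## 3. Biases in Logistic Regression

The null set in Theorem 2.1(ii) may contain a whole parametric model, as it does for least squares in a correct linear model. We now show that a correct logistic model gives no such protection.

Let $z=(x,y)$ with $\mathbb P(y=1\mid x)=m(x^\top\beta_0)$ and $m(u)=e^u/(1+e^u)$. Take $\psi=x\{y-m(x^\top\beta)\}$.

**The logarithm of a frequency.** For a cell of probability $\omega\in(0,1)$, let $\lambda(t)$ be the inverse of $\Lambda(\lambda)=\log(1-\omega+\omega e^\lambda)$. By (6.5) and a change of variable in the residue, the logarithm of the cell frequency has coefficients
$$b_k=(-1)^{k-1}k!\,[t^k]\log\frac{\lambda(t)}t,\qquad \lambda(t)=t+\log\frac{1-(1-\omega)e^{-t}}{\omega}.$$
Put $I(\omega)=-\log(1-\omega)$. On $\operatorname{Re}t>-I(\omega)$, the function $\lambda$ is holomorphic and vanishes only at $0$. It tends to $-\infty$ as $t\downarrow-I(\omega)$. Hence
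$$\limsup_k(|b_k|/k!)^{1/k}=1/I(\omega).\tag{3.1}$$

**Proposition 3.1.** *(i) Fix finitely many design points that span $\mathbb R^p$, and fix $\beta_0\ne0$. For almost every choice of design probabilities, the bias series of the MLE diverges factorially.*

*(ii) Let $x=(x_1,x')$ be bounded, with $x_1\in\{0,1\}$, $\mathbb P(x_1=1)>0$ and $\mathbb E\{(1-x_1)x'x'^\top\}$ nonsingular. Fix the design and the coefficients $\beta_0'$ of $x'$. Let the coefficient of $x_1$ be sufficiently negative, and put $I=I(\mathbb P(x_1=y=1))$. Then the MLE fails to exist with probability $e^{-nI}(1+o(1))$, and its first component satisfies $\limsup_k(|b_k|/k!)^{1/k}=1/I$.*

PROOF. (i) Apply Proposition 2.2 to the design probabilities whose support spans $\mathbb R^p$. It suffices to find one divergent case. Put all the mass on a basis, which contains a point $x_j$ with $x_j^\top\beta_0\ne0$. Then $x_j^\top\hat\beta_n$ is the difference of the logarithms of two cell frequencies. The two cells have different probabilities, so by (3.1) the two series cannot cancel.

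(ii) Use the parameter $\theta=e^{\beta_1}$. Then $\psi$ is holomorphic near $(\theta,\beta')=(0,\beta_0')$. In the limit $\theta_0=0$, the population gradient is block triangular and nonsingular. So the root $(\hat\theta,\hat\beta')$ is a holomorphic function of $n^{-1}\Psi_n$ on a ball that does not depend on the small value $\theta_0$.

The first equation reads $D=\hat\theta V$. Here $D$ is the frequency of $\{x_1=y=1\}$, and $V$ is a holomorphic function of $n^{-1}\Psi_n$ that stays near $\mathbb E(x_1e^{x'^\top\beta_0'})>0$. On this ball the MLE exists exactly when $D>0$, and then $\hat\beta_1=\log D-\log V$.

By Lemma 6.1, the sample leaves the ball with probability $O(e^{-cn})$, and the coefficients of $\log V$ are $O(C^kk!)$. The constants $c,C$ do not depend on $\theta_0$. Both claims follow from (3.1) once $I<\min(c,1/C)$. □

## 4. Biases in Algebraic Models

Theorem 2.1 is easy to apply. For a set $A$ of cells, write $w(A)=\sum_{j\in A}w_j$. A function (2.2) is rational and bounded on the simplex, and its denominator is a product of factors $w(A)$.

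**Irrational or unbounded functionals.** The standard deviation of a nonconstant variable is not rational in $w$. The odds ratio of a $2\times2$ table is not bounded. Both series therefore diverge factorially at almost every law.

**Least squares.** For support points $(x_j,y_j)$, the slope is $\mathrm{Cov}_w(x,y)/\mathrm{Var}_w(x)$. If $x$ takes two values, this is a difference of subgroup means, and the series vanishes. If $x$ takes at least three values, $\mathrm{Var}_w(x)$ is an irreducible quadratic. It cancels against the numerator only when the support points are collinear. In every other case the series diverges factorially at almost every law.

## 5. Assumptions

The conditions used above are collected here.

**(A1)** There is an open ball $U\subset\mathbb C^p$ with a real centre on which each $\psi(z;\cdot)$ is holomorphic and real at real points. The function $\psi$ is measurable in $z$, and for some $\tau>0$,
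$$\mathbb E\exp\Big(\sup_{\beta\in U}\|\psi(z_1;\beta)\|/\tau\Big)\le2.$$

**(A2)** $\beta_0\in U$ is a real root of $\Psi$, and $H=\dot\Psi(\beta_0)$ is nonsingular.

**(A3)** The sample space is $\{1,\dots,N\}$ with $N\ge2$. The set $W$ is a connected open subset of the open probability simplex, and $F:W\to\mathbb R$ is infinitely differentiable. The $b_k(w)$ are the coefficients (6.1) of $F(\hat w)$.

**(A4)** $F$ is real analytic and algebraic over the rational functions of $w$.

A component of a nonsingular root satisfies (A4) whenever each $\psi(j;\cdot)$ is analytic and algebraic, and in particular when it is rational.

**(A5)** (Near a fold) A map $\Psi_*$, bounded and holomorphic on $U$ and real at real points, has a real root $\beta_*$. The matrix $\dot\Psi_*(\beta_*)$ has rank $p-1$, with left and right null vectors $u$ and $v$, and $u^\top\ddot\Psi_*(\beta_*)(v,v)\ne0$. The set $\mathbb B$ is a small fixed real ball about $\beta_*$. The law $P$ satisfies
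$$\beta_0\in\mathbb B,\qquad \mathrm{Var}\{u^\top\psi(z_1;\beta_*)\}\ge s_0>0,\qquad \sup_U\|\Psi-\Psi_*\|\le\delta.$$

**(A6)** (Near a singular linear equation) $\psi(z;\beta)=y(z)-M(z)\beta$, with $\mathbb E\exp\{(\|y\|+\|M\|)/\tau_0\}\le2$. A matrix $M_*$ has rank $p-1$, with left and right null vectors $u$ and $v$, and a vector $y_*$ has $u^\top y_*\ne0$. The law $P$ satisfies
$$\mathrm{Var}(u^\top Mv)\ge s_0>0,\qquad \|\mathbb EM-M_*\|+\|\mathbb Ey-y_*\|\le\delta.$$

The admissible $\delta$ depends on $(U,\tau,\Psi_*,\mathbb B,s_0)$ under (A5), and on $(\tau_0,M_*,y_*,s_0)$ under (A6).

## 6. Proofs

We first develop a formal expectation and then prove the results of Section 2.

### 6.1. Notation and the formal expectation

Write $(a)_l=a(a-1)\cdots(a-l+1)$, and write $[t^l]$ for the coefficient of $t^l$.

Let $X_i$ be i.i.d. elements of a separable Hilbert space with mean $\mu$ and $\mathbb Ee^{\|X_1\|/\tau}\le2$. Under (A1), take $X_i=\psi(z_i;\cdot)$ in the space of square integrable holomorphic maps on $U$, changing $\tau$ by a constant factor. Under (A3), take $X_i=e_{z_i}$. Under (A6), take $X_i=(y(z_i),M(z_i))$.

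Let $\kappa_r$ be the $r$-th cumulant tensor of $X_1$. For a partition $\pi$ of $\{1,\dots,m\}$, let $\kappa_\pi$ be the tensor product of cumulants along its blocks. If $F(\mu+x)$ has Taylor series $\sum_mF_m(x,\dots,x)$, define
$$b_k(F)=\sum_{m=k}^{2k}\ \sum_{\pi:\,|\pi|=m-k}F_m(\kappa_\pi),\qquad \mathcal EF=\sum_{k\ge0}b_k(F)h^k,\tag{6.1}$$
where $\pi$ has no singleton blocks. For a polynomial $F$, the value of $\mathcal EF$ at $h=1/n$ is $\mathbb EF(\bar X)$. The bias coefficients are $b_k=b_k(T)$.

Fix $\rho>0$ and let $\mathcal G=\{\|\bar X-\mu\|\le\rho\}$. Bernstein's inequality in Hilbert space [22, Theorem 3.3] gives $\mathbb P(\mathcal G^c)\le2e^{-c_0n}$, where $c_0>0$ depends only on $\rho$ and $\tau$.

**Lemma 6.1.** *Let $F$ be holomorphic and bounded by $M$ on the ball of radius $6\rho$ about $\mu$. The norms of the terms of $b_k(F)$ sum to at most $MC^kk!$. For each sufficiently small $c>0$ there is $c'>0$ such that, with $K=\lfloor cn\rfloor$,*
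$$\Big\|\mathbb E\{F(\bar X);\mathcal G\}-\sum_{k\le K}b_k(F)n^{-k}\Big\|\le CMe^{-c'n}.\tag{6.2}$$
*The constants depend only on $\rho$, $\tau$ and $c$.*

PROOF. Cauchy's estimate and polarization give $\|F_m\|\le M(2\rho)^{-m}$. Summed over the partitions of $m$ points into $q$ blocks, the product of the factorials of the block sizes equals
$$\frac{m!}{q!}\binom{m-1}{q-1}\le4^m(m-q)!.$$
Since $\mathbb E\|X_1\|^j\le2j!\tau^j$, the same count in the moment formula for cumulants bounds the projective norm of $\kappa_r$ by $r!(3\tau)^r$. The first claim follows.

Let $F^{[2K]}$ be the Taylor polynomial of degree $2K$. On $\mathcal G$, it differs from $F$ by at most $M4^{-K}$.

The bound $\mathbb Ee^{n\|\bar X\|/\tau}\le2^n$ gives $\mathbb E\|\bar X-\mu\|^m\le C^m$ for $m\le n$. So the contribution of $\mathcal G^c$ to $\mathbb EF^{[2K]}(\bar X)$ is at most $MC^K\mathbb P(\mathcal G^c)^{1/2}$.

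Finally, $\mathbb EF^{[2K]}(\bar X)$ differs from the sum in (6.2) by at most $M\sum_{K<k<2K}C^kk!n^{-k}$. All three errors are exponentially small when $c$ is small. □

In particular, $\mathcal EF$ is the asymptotic expansion of $\mathbb E\{F(\bar X);\mathcal G\}$. It therefore does not depend on the space used to represent the statistic.

**Lemma 6.2.** *Let $B$ and $D$ satisfy the hypothesis of Lemma 6.1, with $D$ scalar. There are functions $\Lambda$ and $\alpha_j$, holomorphic for $|\lambda|<\lambda_0$, with $|\Lambda|\le C$ and $\|\alpha_j\|\le C^{j+1}j!$, such that as power series in $h$,*
$$\mathcal E(Be^{\xi D})=e^{\Lambda(h\xi)/h}\sum_jh^j\alpha_j(h\xi).\tag{6.3}$$
*The function $\Lambda$ does not depend on $B$, and*
$$\Lambda(0)=0,\quad\Lambda'(0)=D(\mu),\quad\Lambda''(0)=\mathrm{Var}\{dD(\mu)X_1\},\quad\alpha_0(0)=B(\mu).$$
*For small $c$, uniformly in $|\lambda|\le\lambda_1$,*
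$$\mathbb E\{Be^{n\lambda D}(\bar X);\mathcal G\}=e^{n\Lambda(\lambda)}\sum_{j\le K}\alpha_j(\lambda)n^{-j}+O(e^{-c''n}).\tag{6.4}$$
*All constants depend only on $\rho,\tau,M$ and $c$.*

PROOF. By Leonov and Shiryaev (1959)[16], the joint $\mathcal E$-cumulant of $r$ functions is the sum (6.1) for their product, restricted to the partitions that connect all $r$ factors.

A contributing partition defines a connected graph with $r+|\pi|$ vertices and $m$ edges, so $m-|\pi|\ge r-1$. The cumulant therefore starts at $h^{r-1}$. The proof of Lemma 6.1 bounds its coefficient of $h^{r-1+j}$ by $C^{r+j}r!j!$. Consequently,
$$\log\mathcal Ee^{\xi D}=\sum_{j\ge0}h^{j-1}\Lambda_j(h\xi),\qquad \frac{\mathcal E(Be^{\xi D})}{\mathcal Ee^{\xi D}}=\sum_{j\ge0}h^j\tilde\alpha_j(h\xi),$$
with $\Lambda_j$ and $\tilde\alpha_j$ bounded by $C^{j+1}j!$ on a fixed disc. Such bounds survive products and exponentials, since $\sum_j|c_j|s^j/j!$ is a submultiplicative norm on series $\sum_jc_jh^j$. This gives (6.3) with $\Lambda=\Lambda_0$. The values at $0$ are read from the lowest cumulants.

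Now apply (6.2) to $Be^{n\lambda D}$, at the cost of a factor $e^{nM|\lambda|}$. By (6.3), the sum in (6.2) is the Taylor polynomial of degree $K$, evaluated at $\zeta=1$, of
$$\zeta\mapsto e^{n\Lambda(\zeta\lambda)/\zeta}\sum_{j\le K}(\zeta/n)^j\alpha_j(\zeta\lambda).$$
This function is bounded by $Ce^{Cn|\lambda|}$ on $|\zeta|\le2$. The truncation error is thus $O(2^{-K}e^{Cn|\lambda|})$. Taking $\lambda_1$ small proves (6.4). □

Whenever an identity (6.3) holds, every $f$ that is holomorphic near $D(\mu)$ satisfies
$$b_k(Bf(D))=\sum_{j+l=k}[\lambda^l]\big\{\alpha_j(\lambda)f^{(l)}(\Lambda(\lambda)/\lambda)\big\}.\tag{6.5}$$
Indeed, both sides are linear in finitely many derivatives of $f$ at $D(\mu)$, and by (6.3) they agree for $f(x)=e^{\xi x}$.

If $D(\mu)\ne0$, let $\lambda(t)$ be the local inverse of $\Lambda$. The substitution $t=\Lambda(\lambda)$ in the residue gives
$$b_k(BD^a)=\sum_{j+l=k}(a)_l\,[t^l]G_j(t),\qquad G_j(t)=\alpha_j(\lambda(t))\,\lambda'(t)\Big(\frac t{\lambda(t)}\Big)^{a+1}.\tag{6.6}$$

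### 6.2. Proofs of Propositions 2.1 and 2.2

PROOF (of Proposition 2.1). For small $\mathbb B$ and $\rho$, on $\mathcal G$ the only root in $\mathbb B$ is $T(\bar X)$. Apply Lemma 6.1 to $T$. □

**Lemma 6.3.** *Let $\Omega$ be a connected, unramified domain over $\mathbb C^m$. Let $f_k$ be holomorphic on $\Omega$, with $(\|f_k\|/k!)^{1/k}$ locally uniformly bounded. Then either this sequence tends to $0$ locally uniformly, or its upper limit is positive at almost every real point.*

PROOF. The functions $u_k=k^{-1}\log(\|f_k\|/k!)$ are plurisubharmonic and locally uniformly bounded above. Such a sequence either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$ [10, Theorem 4.1.9].

In the second case, suppose that $u_k\to-\infty$ on a real set $E$ of positive measure inside a small ball. By Egorov's theorem, we may shrink $E$ and thin the subsequence so that $u_{k_i}\le-2^i$ on $E$. Then $\sum_i2^{-i}u_{k_i}$ is plurisubharmonic and integrable on the ball, and equals $-\infty$ on $E$. This is impossible, because a subset of $\mathbb R^m$ of positive measure is not pluripolar [13]. □

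PROOF (of Proposition 2.2). The cumulants of $P_w$ are polynomials in $w$, and the root extends holomorphically to complex $w$ near $W$. The first bound in Lemma 6.1 uses only $\int\|X\|^j\,d|P_w|\le Cj!\tau^j$. It therefore holds locally uniformly for complex $w$, and Lemma 6.3 applies. □

### 6.3. Poisson sampling and the proof of Theorem 2.2

For a function $F$ of $w\in\mathbb C^N$, let $\tilde b_k(F)$ be given by (6.1) with $\mu=w$ and $\kappa_r=\sum_jw_je_j^{\otimes r}$. Put $\mathcal PF=\sum_k\tilde b_k(F)h^k$. This is the formal expectation for independent Poisson counts with means $nw_j$, divided by $n$.

The operator $\tilde b_k$ is a linear combination of operators $w^\nu\partial^\alpha$, with $\nu\le\alpha$ coordinatewise and $|\alpha|-|\nu|=k$. Also,
$$\mathcal Pe^{\xi\cdot w}=\exp\Big\{h^{-1}\sum_jw_j(e^{h\xi_j}-1)\Big\}.$$
Identities between differential operators may be checked on these exponentials. We use three.

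First, if $F$ and $F'$ depend on disjoint sets of variables, then
$$\mathcal P(FF')=\mathcal PF\cdot\mathcal PF'.\quad\text{Also,}\quad \mathcal P(w_jF)=w_j(1+h\partial_j)\mathcal PF.\tag{6.7}$$

Second, put $L_m=\sum_jw_j\partial_j^m$. Differentiate $\mathcal Pe^{\xi\cdot w}$ in $h$, and expand $(1+y)\log(1+y)-y$ at $y=e^{h\xi_j}-1$. This gives
$$k\,\tilde b_k=\sum_{m=2}^{k+1}\frac{(-1)^m}{m(m-1)}L_m\tilde b_{k+1-m}.\tag{6.8}$$

Third, for a nonempty set $A$ of cells and $D=w(A)$, identity (6.3) holds for $\mathcal P$. Here $\Lambda=D(e^\lambda-1)$ and $\alpha_j=v_j(e^\lambda w_A,w_{A^c})$, where $v_j=\tilde b_j(B)$. So (6.6) becomes
$$\tilde b_k(BD^a)=\sum_{j+l=k}(a)_lD^{a-l}\,[t^l]\Big\{\frac{v_j((1+t)w_A,w_{A^c})}{1+t}\Big(\frac t{\log(1+t)}\Big)^{a+1}\Big\}.\tag{6.9}$$

To pass from multinomial to Poisson sampling, let $w_+=\sum_jw_j$ and $F_d(w)=w_+^dF(w/w_+)$ for an integer $d\ge0$. Then
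$$\tilde b_k(F_d)=w_+^{d-k}\sum_{j\le k}c_{k-j}(d-j)\,b_j(w/w_+),\qquad c_l(s)=(s)_l[\lambda^l]\Big(\frac{e^\lambda-1}\lambda\Big)^{s-l}.\tag{6.10}$$
For a polynomial $F$ of degree less than $d$, this follows by conditioning on the total count and using (6.5). It extends to all $F$ and $d$, because both sides depend on a finite jet of $F$ and, after division by $w_+^d$, are polynomials in $d$.

PROOF (of Theorem 2.2). *(c) implies (b).* The number $\Pi_\sigma(w)$ is the probability that, in an infinite sample, the cells first appear in the order $\sigma$. Given $n$ observations with all counts positive, exchangeability shows that this order has conditional probability $\Pi_\sigma(\hat w)$. Hence
$$\mathbb E\{\Pi_\sigma(\hat w);\ \text{all counts positive}\}=\Pi_\sigma(w)+O(e^{-cn}).$$
By Lemma 6.1, all the $b_k$ with $k\ge1$ vanish.

*Independence.* We have
$$\Pi_\sigma(w)=w_1\cdots w_N\int_{0<t_{\sigma(1)}<\cdots<t_{\sigma(N)}}e^{-w\cdot t}\,dt.$$
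The regions of integration are disjoint, so uniqueness of the Laplace transform gives linear independence.

*(a) implies (c).* By (6.10), $\tilde b_1(F_0)=\tilde b_2(F_0)=0$. By (6.8), $L_2F_0=L_3F_0=0$. Homogeneity gives $L_1F_0=0$. Since $[L_m,L_2]=(m-2)L_{m+1}$, we obtain $L_mF_0=0$ for every $m\ge1$.

Consider the system $L_1f=\cdots=L_Nf=0$ on the cone over $W$. Its solutions are real analytic, because $L_2$ is elliptic there.

Fix a point $w$ of the cone. The symbols $s_m(\xi)=\sum_jw_j\xi_j^m$, $1\le m\le N$, have no common zero $\xi\ne0$ in $\mathbb C^N$. Otherwise, the Vandermonde determinant would force $w(A)=0$ for the set $A$ on which $\xi_j$ takes a given nonzero value. By Bézout's theorem, $\mathbb C[\xi]/(s_1,\dots,s_N)$ has dimension $N!$. Choose a monomial basis of this quotient.

For a homogeneous polynomial $q$, the equation $q(\partial)L_mf=0$ expresses $(qs_m)(\partial)f(w)$ through derivatives of lower order. By induction on the order, the whole jet of $f$ at $w$ is determined by the $N!$ derivatives in the basis. So the solution space has dimension at most $N!$. It contains the $N!$ independent functions $\Pi_\sigma$, which therefore span it.

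Finally, (b) implies (a) trivially. □

The $L_m$ satisfy the commutation relations of vector fields on a line. A count of $N!$ of the same kind appears in Feigin and Fuchs (1982)[6].

### 6.4. Proof of Theorem 2.1

Let $F$ be an algebraic function on $\mathbb C^N$, and let $S$ be an irreducible hypersurface. Call $F$ *tame along $S$* if a generic point of $S$ has a neighbourhood $V$ and a constant $M$ with the following property: every branch of $F$ satisfies $\tilde b_k(F)=O(M^kk!)$, uniformly on each compact subset of $V\setminus S$. The implied constant may depend on the compact set, but $M$ may not.

We need the case $a=-1$ of (6.9). If $1\in A$ and $R$ does not depend on $w_1$, then with $v_j=\tilde b_j(R)$,
$$\mathcal P\Big(\frac R{w(A)}\Big)=\sum_{j,l}h^{j+l}\,\frac{(-1)^ll!}{w(A)^{l+1}}\,[t^l]\frac{v_j((1+t)w_A,w_{A^c})}{1+t}.\tag{6.11}$$
The extracted coefficients do not depend on $w_1$.

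**Lemma 6.4.** *Let $F$ be tame along $S$.*

*(a) Every branch of $F$ is meromorphic at generic points of $S$. It has no pole there unless $S=\{w(A)=0\}$ for some $A$, and then the pole is at most simple.*

*(b) If $F$ is rational, the order of the pole of $\tilde b_k(F)$ along $S$ is bounded in $k$.*

PROOF. (a) Let $D$ be the defining polynomial of $S$. Near a generic point of $S$, Puiseux's theorem writes a branch as a finite sum of terms $BD^a$. Here $B$ is holomorphic and does not vanish identically on $S$, and the exponents $a$ are rational and distinct modulo one. Each term is a linear combination of branches, so it is algebraic and tame.

Consider a term with $a\notin\{0,1,2,\dots\}$. For such $a$, we have $|(a)_l|\asymp l!\,(l+1)^{-a-1}$.

Suppose that $D^{e_k-a}\tilde b_k(BD^a)$ is holomorphic across $S$ for some integers $e_k\ge k$, and let $C_k$ be its restriction to $S$. The maximum principle on transversal discs $|D|\le\epsilon$ gives $C_k=O((M\epsilon)^kk!)$ for every small $\epsilon$. Thus
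$$(|C_k|/k!)^{1/k}\to0.\tag{6.12}$$

Put $s_m=\sum_jw_j(\partial_jD)^m$. For holomorphic $g$,
$$L_m(gD^e)=(e)_m\,s_m\,g\,D^{e-m}+O(D^{e-m+1}).$$

*Case 1: some $s_m$ with $m\ge2$ does not vanish identically on $S$.* Let $r+1$ be the least such $m$. Then $L_m$ lowers the exponent of $D$ by at most $m-1$ when $2\le m\le r$, and by at most $m$ otherwise. Induction in (6.8) shows that we may take $e_k=k+\lfloor k/r\rfloor$.

When $k=rq$, only the term $m=r+1$ of (6.8) reaches this order. Solving the resulting recursion gives
$$C_{rq}=B\,\frac{(a)_{(r+1)q}}{q!}\Big(\frac{(-1)^{r+1}s_{r+1}}{r^2(r+1)}\Big)^q .$$
At a point of $S$ where $Bs_{r+1}\ne0$, this has modulus at least $c^q(rq)!$ for some $c>0$ and all large $q$. This contradicts (6.12).

*Case 2: every $s_m$ with $m\ge2$ vanishes on $S$.* At a smooth point of $S$, let $A$ be the set of $j$ at which $\partial_jD$ takes a given nonzero value. The Vandermonde determinant gives $w(A)=0$. So $S$ is one of these finitely many hyperplanes, and we take $D=w(A)$.

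By (6.9), we may take $e_k=k$. Then $C_k=(a)_k[t^k]E(t)$, where
$$E(t)=\frac{B((1+t)w_A,w_{A^c})}{1+t}\Big(\frac t{\log(1+t)}\Big)^{a+1}.$$
By (6.12), $E$ is entire. The first factor is algebraic in $t$, and it is nonzero for generic $w\in S$. Hence $\{\log(1+t)\}^{a+1}$ has finitely many branches, which forces $a=-1$.

(b) We may suppose that $S=\{w(A)=0\}$ with $1\in A$. Write $F=R/w(A)+F'$, where $R$ does not depend on $w_1$ and $F'$ is regular along $S$. Then (6.11) is the polar part of $\mathcal PF$ in the variable $w_1$.

Cauchy's formula on $|w(A)|=\epsilon$ bounds $l!$ times the extracted coefficient in (6.11) by $C_\epsilon\epsilon^lM^{j+l}(j+l)!$. So for each fixed $j$, the function $v_j(sw_A,w_{A^c})/s$ is entire in $s$. Being rational, it is a polynomial.

The operators $w^\nu\partial^\alpha$ with $\nu\le\alpha$ do not raise the degree in $s$. The degrees of these polynomials are therefore bounded in $j$, and so are the values of $l$ that occur in (6.11). □

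For $d=0,1$, let $\mathcal U^d$ be the space of rational functions that are homogeneous of degree $d$ and satisfy $\mathcal PF=F$. Let $\mathcal K^d$ be the span of the products of polynomials with elements of $\mathcal U^d$. Note that $w_j\in\mathcal U^1$. By (6.7) and (6.11), the following facts hold.

- If $F\in\mathcal K^d$, then $\mathcal PF$ terminates, and its homogeneous terms have degree at least $d$.
- For factors in disjoint variables, $\mathcal K^0\mathcal K^d\subset\mathcal K^d$.
- If $1\in A$ and $g\in\mathcal K^1$ depends only on $w_{A\setminus\{1\}}$, then $g/w(A)\in\mathcal K^0$.

For $F\in\mathcal K^0$, let $F^\circ$ be the part of degree zero of $\sum_k\tilde b_k(F)$. This operation is multiplicative for factors in disjoint variables.

**Lemma 6.5.** *Let $F$ be a homogeneous rational function for which $\mathcal PF$ terminates. Then $F\in\mathcal K^0$. If also $F^\circ=0$, then $F\in\mathcal K^1$.*

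PROOF. We use induction on the number of variables. With no variables, both claims are clear.

The function $F$ is tame along every hypersurface. By Lemma 6.4, its partial fraction expansion in $w_1$ has the form
$$F=\sum_iw_1^iQ_i+\sum_{A\ni1}\frac{R_A}{w(A)},$$
with $Q_i$ and $R_A$ homogeneous and free of $w_1$. By (6.7) and (6.11), $\mathcal P$ maps the first sum to polynomials in $w_1$. It maps each remaining term to polynomials in $1/w(A)$ without constant term. So each of these pieces has a terminating series.

Descending in $i$, we see that each $\mathcal PQ_i$ terminates. Thus $Q_i\in\mathcal K^0$, and $w_1^iQ_i\in\mathcal K^1$ for $i\ge1$.

Fix $A$, and put $R=R_A$ and $A'=A\setminus\{1\}$. By (6.11), $\mathcal PR$ terminates, and each $v_j(sw_{A'},w_{A^c})$ is a polynomial in $s$ that vanishes at $s=0$.

By Lemma 6.4, the poles of $R$ lie on hyperplanes $w(J)=0$. None of these sets $J$ meets both $A'$ and $A^c$, since that would give a pole at some $s\ne0$. Therefore
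$$R=\sum_ig_i(w_{A'})\,g_i'(w_{A^c}),$$
where the factors are homogeneous and each of the two families is linearly independent.

Sort the terms of $\mathcal PR=\sum_i\mathcal Pg_i\,\mathcal Pg_i'$ by their degree in $w_{A^c}$, starting from the highest. At degree $e$, the only series not yet examined enter through $\sum_{\deg g_i'=e}(\mathcal Pg_i)g_i'$. Linear independence shows in turn that every $\mathcal Pg_i$ terminates and has only terms of positive degree. By symmetry, every $\mathcal Pg_i'$ terminates.

The induction hypothesis gives $g_i\in\mathcal K^1$ and $g_i'\in\mathcal K^0$. Hence $R/w(A)\in\mathcal K^0$, which proves the first claim.

Suppose now that $F^\circ=0$. By uniqueness of partial fractions, $Q_0^\circ=0$, so $Q_0\in\mathcal K^1$. For the same reason,
$$\sum_i\{g_i/w(A)\}^\circ(g_i')^\circ=0\quad\text{for each }A.$$
Let $g\in\mathcal K^1$ be a nonzero function of $w_{A'}$ whose top homogeneous part $\bar g$ has degree $m$. By (6.11), $\{g/w(A)\}^\circ$ is a polynomial in $1/w(A)$ with leading term $(-1)^{m-1}(m-1)!\,\bar g\,w(A)^{-m}$. In particular it is not zero.

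The functions $\{g_i/w(A)\}^\circ$ are therefore linearly independent. It follows that $(g_i')^\circ=0$, so $g_i'\in\mathcal K^1$. Thus $F\in\mathcal K^1$. □

PROOF (of Theorem 2.1). Suppose first that $F$ has the form (2.2). Let $\nabla_j$ be differentiation in the direction $e_j-w$. Checking on exponentials gives
$$\mathcal E(w_jF)=w_j(1+h\nabla_j)\mathcal EF.$$
Since $\mathcal E\Pi_\sigma=\Pi_\sigma$, the series of $F$ terminates. So (i) holds and (ii) fails.

Conversely, suppose that (ii) fails. The algebraic function $F$ is holomorphic on a connected finite covering $\Omega$ of the complement of a hypersurface in the complex affine space $\{w_+=1\}$. The $b_k$ are differential operators with polynomial coefficients applied to $F$, so they continue to $\Omega$. By Lemmas 6.1 and 6.3, $\sum_j|b_j|/j!$ is locally bounded on $\Omega$.

Cauchy's estimate on $|\lambda|=1$ gives $|c_{k-j}(d-j)|\le C_d^{k+1}k!/j!$, where $C_d$ depends only on $d$. By (6.10), each $F_d$ is therefore tame along every irreducible hypersurface other than $\{w_+=0\}$.

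By Lemma 6.4(a), $F$ branches along no hypersurface of $\{w_+=1\}$. Loops around hypersurfaces generate its monodromy, so $F$ is single valued. Being algebraic, it is rational.

Choose $d$ so large that $F_d$ has no pole along $\{w_+=0\}$. The function $\tilde b_k(F_d)$ is homogeneous of degree $d-k$. Its poles lie among the finitely many poles of $F_d$, and by Lemma 6.4(b) their orders are bounded in $k$. A nonzero rational function with these properties has degree bounded below. Hence $\tilde b_k(F_d)=0$ for all large $k$.

Lemma 6.5 now gives $F_d\in\mathcal K^0$. By (6.10) and Theorem 2.2, $\mathcal U^0$ is spanned by the $\Pi_\sigma$. Restricting to the simplex and taking real parts gives (2.2). □

### 6.5. Proof of Theorem 2.3

**Normal form.** Let $\mu_*$ be $\Psi_*$ under (A5), and $(y_*,M_*)$ under (A6). We claim that on a fixed ball about $\mu_*$ there are bounded holomorphic functions $B_0,B_1,D$, real at real points, such that
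$$T=B_0+B_1D^a,\qquad D(\mu_*)=0,\qquad D(\mu)>0,\qquad B_1(\mu_*)\ne0.\tag{6.13}$$
Moreover, $\mathcal S_n\cap\mathcal G=\{D(\bar X)\le0\}\cap\mathcal G$ for a fixed small $\rho$.

Under (A6), this is Cramer's rule, with $D=\pm\det M$, $B_1=\pm\operatorname{adj}(M)y$ and $B_0=0$. The derivative $dD(\mu_*)$ is a nonzero multiple of $u^\top Mv$.

Under (A5), take $f$ near $\Psi_*$ and write $\beta=\beta_*+yv+\beta^\perp$. Solve the $p-1$ equations orthogonal to $u$ for $\beta^\perp$, obtaining a holomorphic function $\beta(y,f)$.

When $f=\Psi_*$, the remaining equation $u^\top f(\beta(y,f))=0$ has a double zero at $y=0$. For nearby $f$ it has two zeros $m(f)\pm\sqrt{D(f)}$, with $m$ and $D$ holomorphic. The derivative $dD(\Psi_*)f$ is a nonzero multiple of $u^\top f(\beta_*)$.

Splitting $\beta(m+y,f)$ into even and odd parts in $y$ gives the roots $B_0\pm B_1\sqrt D$, with $B_1(\Psi_*)=v$. For real $f$, there is no real root in $\mathbb B$ when $D<0$, and one singular root when $D=0$. When $D>0$, there are two roots, whose gradient determinants have opposite signs. A choice of the sign of $v$ gives (6.13).

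Apply Lemma 6.2. Its constants are uniform in $P$, the value $\Lambda''(0)$ is bounded away from zero, and $\Lambda'(0)=D(\mu)=O(\delta)$. So for small $\delta$, the function $\Lambda$ has exactly one critical point $-\ell<0$ in a fixed disc. Put
$$I=-\Lambda(-\ell)>0.$$
Both $\ell$ and $I$ tend to zero with $\delta$. We take $\delta$ so small that $I$ is less than all the exponential rates in Section 6.1, that $I<c$, and that $CI\le1/2$ for the uniform constants $C$ below. Constants $C_P$ and the $O$-terms may depend on $P$.

PROOF (of (i)). By (6.4) with $B=1$,
$$n^{-1}\log\mathbb E(e^{n\lambda D};\mathcal G)\to\Lambda(\lambda)$$
on a fixed interval containing $-\ell$, and
$$\mathbb P(D\le0,\mathcal G)\le\mathbb E(e^{-n\ell D};\mathcal G)=O(e^{-nI}).\tag{6.14}$$
For the lower bound, tilt the law on $\mathcal G$ by $e^{n\lambda D}$, with $\lambda$ slightly less than $-\ell$. Under the tilted law, $D\to\Lambda'(\lambda)<0$ in probability. Changing measure back and letting $\lambda\uparrow-\ell$ gives $\mathbb P(D<0,\mathcal G)\ge e^{-nI+o(n)}$. The event $\mathcal G^c$ is negligible in comparison. □

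PROOF (of (ii)). On a fixed disc we can write $\Lambda(\lambda)+I=y^2$, with $\lambda=\chi(y)$ univalent, $\chi(0)=-\ell$ and $\chi(\sqrt I)=0$. Then $\lambda(t)=\chi(y)$ for $y=\sqrt{I+t}$. In (6.6), $G_j(t)=g_j(y)/y$, where
$$g_j(y)=\tfrac12\,\alpha_j(\chi(y))\,\chi'(y)\Big\{(y+\sqrt I)\,\frac{y-\sqrt I}{\chi(y)}\Big\}^{a+1}.$$
This function is holomorphic and bounded by $C_PC^jj!$ on $\{|y|<2\sqrt I,\ \operatorname{Re}y>-\sqrt I/2\}$.

Thus $G_j$ is holomorphic on the disc $|t|<2I$ slit along $(-2I,-I]$. There it equals $g_j(0)/y+g_j'(0)+O(C^jj!|y|)$.

By the transfer theorem of Flajolet and Odlyzko (1990)[8], a function that is holomorphic on this slit disc and is $O(|I+t|^{1/2})$ has coefficients $O(I^{-l}l^{-3/2})$. The implied constant is proportional to the given bound. Hence, uniformly in $j$ and $l\ge1$,
$$[t^l]G_j=(-I)^{-l}\big\{g_j(0)(\pi Il)^{-1/2}+O(C^jj!\,l^{-3/2})\big\}.\tag{6.15}$$

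Take $B=B_1$, and recall that $(a)_k=(-1)^k\Gamma(k-a)/\Gamma(-a)$. The term $j=0$ of (6.6) gives (2.3) with
$$c_*=\frac{\alpha_0(-\ell)\,(I/\ell)^{a+1}}{\Gamma(-a)\sqrt{2\pi I\Lambda''(-\ell)}}.$$
This vector is not zero, because $\alpha_0(-\ell)$ is close to $B_1(\mu_*)$.

Relative to this term, the term with index $j\ge1$ is at most $C_P(CI)^j(j+1)^2\binom kj^{-1}$. These ratios sum to $O(1/k)$. The contribution $b_k(B_0)=O(C^kk!)$ is exponentially smaller than the main term. □

PROOF (of (iii)). Put $k_0=\lfloor nI\rfloor$. By Stirling's formula, $k_0!\,(nI)^{-k_0}=O(\sqrt n\,e^{-nI})$. By (6.13) and (6.14),
$$\mathbb E\hat\beta_n=\mathbb E\big(B_0+B_1\sqrt{D_+};\mathcal G\big)+O(e^{-nI}).$$
By Lemma 6.1, the contribution of $B_0$ equals its series truncated at $k_0$, up to $O(n^{3/2}e^{-nI})$.

For the other term, define
$$f_n(x)=x\sqrt{n/\pi}\int_0^\ell e^{-nsx}s^{-1/2}\,ds.$$
For bounded real $x$ of either sign, $|f_n(x)-\sqrt{x_+}|\le C\sqrt n\,e^{-n\ell x}$. By (6.14), replacing $\sqrt{D_+}$ by $f_n(D)$ costs $O(\sqrt n\,e^{-nI})$.

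Use (6.4) with $B=B_1D$, and let $G_j$ be as in (6.6) for this $B$ and the exponent $-1/2$. The substitution $t=-\Lambda(-s)$ gives
$$\mathbb E\{B_1f_n(D);\mathcal G\}=\sum_{j\le K}n^{-j}\sqrt{n/\pi}\int_0^Ie^{-nt}t^{-1/2}G_j(-t)\,dt+O(e^{-nI}).$$
Write $G_j(-t)=\sum_lg_{jl}t^l$. The argument for (6.15) gives $\|g_{jl}\|\le C_PC^jj!\,I^{-l}(l+1)^{-1/2}$.

The function $e^{-nt}t^{nI}$ is largest at $t=I$. It follows that
$$\int_I^\infty e^{-nt}t^{l-1/2}dt\le C_PI^le^{-nI}\quad(l\le k_0),\qquad \int_0^Ie^{-nt}t^{l-1/2}dt\le\frac{C_PI^le^{-nI}}{l-nI+1/2}\quad(l>k_0).$$
Therefore, up to $O(n^{3/2}e^{-nI})$, the expectation equals
$$\sum_{j\le K}\sum_{l\le k_0}\pi^{-1/2}\,\Gamma(l+\tfrac12)\,g_{jl}\,n^{-j-l}.$$
By (6.6), the terms with $j+l\le k_0$ sum to $\sum_{k\le k_0}b_k(B_1\sqrt D)n^{-k}$.

There are $O(n^2)$ other terms. The quantity $C^jj!\,n^{-j}$ decreases for $j\le K$. With $j'=k_0-l$, each of the other terms is thus at most
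$$C_PC^{j'}j'!\,l!\,I^{-l}n^{-k_0}\le C_P\,k_0!\,(nI)^{-k_0}=O(\sqrt n\,e^{-nI}).$$
This proves (2.4). □

## References

[1] Bender, C. M. and Wu, T. T. (1973). Anharmonic oscillator II: a study of perturbation theory in large order. *Phys. Rev. D* **7**: 1620–1636.

[2] Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* **6**: 434–451.

[3] Bowman, K. O. and Shenton, L. R. (1989). *Continued Fractions in Statistical Applications*. New York: Marcel Dekker.

[4] Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[5] Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. *J. R. Statist. Soc. B* **30**: 248–275.

[6] Feigin, B. L. and Fuchs, D. B. (1982). Invariant skew-symmetric differential operators on the line and Verma modules over the Virasoro algebra. *Funct. Anal. Appl.* **16**: 114–126.

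[7] Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* **80**: 27–38.

[8] Flajolet, P. and Odlyzko, A. (1990). Singularity analysis of generating functions. *SIAM J. Discrete Math.* **3**: 216–240.

[9] Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* **17**: 34–43.

[10] Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Berlin: Springer.

[11] Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* **66**: 4392–4418.

[12] Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *J. Am. Stat. Assoc.* **53**: 457–481.

[13] Klimek, M. (1991). *Pluripotential Theory*. Oxford: Clarendon Press.

[14] Kosmidis, I. and Lunardon, N. (2024). Empirical bias-reducing adjustments to estimating functions. *J. R. Statist. Soc. B* **86**: 62–89.

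[15] Kowalevsky, S. von (1875). Zur Theorie der partiellen Differentialgleichungen. *J. Reine Angew. Math.* **80**: 1–32.

[16] Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* **4**: 319–329.

[17] Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

[18] Littler, R. A. (1975). Loss of variability at one locus in a finite population. *Math. Biosci.* **25**: 151–163.

[19] Lutz, D. A., Miyake, M. and Schäfke, R. (1999). On the Borel summability of divergent solutions of the heat equation. *Nagoya Math. J.* **154**: 1–29.

[20] Peng, H. Biases of Z-estimators of parameters in general estimating equations for both fixed and growing dimension. Preprint.

[21] Pérez-Marco, R. (2003). Convergence or generic divergence of the Birkhoff normal form. *Ann. of Math.* **157**: 557–574.

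[22] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**: 1679–1706.

[23] Plackett, R. L. (1975). The analysis of permutations. *Appl. Statist.* **24**: 193–202.

[24] Zhang, Y. (2026). Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity. arXiv:2609.15048.
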